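# Homomorphic Policy Gradients in the Presence of Action Collapse: A Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The deterministic homomorphic policy gradient theorem of Panangaden et al. (2024) computes the policy gradient of a Markov decision process (MDP) on a homomorphic image. It assumes that the action encoder is a local diffeomorphism, so that no action dimension is removed, and that the image is differentiable. We remove both assumptions. Suppose an encoder of Hölder class $k$ maps $n$-dimensional actions onto $m$-dimensional ones, and the actual MDP is of class $\ell$ in the action. We give an explicit threshold $\beta$, equal to $2(k-1)$ when $k=\ell$ and $m\ge2$. If $n-m<\beta$, then under nondegeneracy conditions met by standard networks, the homomorphic policy gradient is the weak gradient of the return, and is exact at almost every parameter. If $n-m>\beta$, it can be well defined and have the wrong sign at every parameter, although the homomorphism is exact. Each collapsed dimension thus costs half a derivative, half as much as in Sard's theorem.

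## 1 Introduction

Abstraction allows a reinforcement learning agent to solve a small problem in place of a large one. MDP homomorphisms (Ravindran and Barto, 2001) do this without loss of value, using a state encoder $f$ and action encoders $g_s$. Rezaei-Shoshtari et al. (2022) and Panangaden et al. (2024) carried them over to continuous control and proved the *homomorphic policy gradient* (HPG) theorem, which expresses the gradient of the actual return through the abstract critic.

The deterministic HPG theorem has two restrictions. First, $g_s$ must be a local diffeomorphism. As Panangaden et al. (2024, Section 5.3) observe, this excludes the reduction of action dimension that continuous symmetries offer. Second, the abstract MDP must be continuously differentiable in the action. This property is not inherited from the actual MDP: the reward $a$ and the encoder $a^3$ give the abstract reward $\bar a^{1/3}$. Critical points of this kind are often unavoidable. Every differentiable map from a sphere or from $SO(3)$ to $\mathbb R^m$ has them.

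The first restriction is easy to remove if the second is kept. Our main result removes both. Let the actual and abstract actions have dimensions $n\ge m\ge1$. Let the encoder be of class $k>1$ and the actual MDP of class $\ell\ge1$ in the action, where class $1$ means Lipschitz. Define

$$
\beta=\begin{cases}\infty,&m=1,\\ k+\ell-2,&m=2,\\ k+\min(k,\ell)-2,&m\ge3.\end{cases}\tag{1}
$$

Our contributions are as follows.

1. For a regular abstract MDP, the HPG theorem holds with any Borel encoder (Theorem 7). This elementary observation contains the earlier deterministic theorem.
2. If $n-m<\beta$, functions that descend through the encoder have integrable weak gradients, with a bound independent of how degenerate the encoder is (Theorem 4).
3. If $n-m<\beta$, the HPG theorem holds at almost every parameter, with no smoothness assumed of the abstract MDP or the lifted policy (Theorem 8). This covers deterministic and reparameterized stochastic policies.
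4. If $n-m>\beta$, the conclusion can fail at every parameter (Theorem 10).

The case $n-m=\beta$ is left open.

Sections 2 and 3 cover related work and background. Section 4 establishes the properties of homomorphic images, and Section 5 proves the policy gradient theorems. The appendices list the regularity conditions and the classical results we use.

## 2 Related Work

**State-Action Abstraction.** The closest results are those of Rezaei-Shoshtari et al. (2022) and Panangaden et al. (2024). The stochastic theorem in the latter allows action collapse, because it differentiates the action distribution and not the critic. Lee et al. (2026) apply it to delayed feedback. Liu and Li (2026) study homomorphisms of occupancy measures. We know of no earlier result that derives the differentiability of the abstract critic for encoders with critical points.

**Gradients Through the Critic.** The deterministic policy gradient is due to Silver et al. (2014), and Heess et al. (2015) use its reparameterized form. Na and Lee (2026) handle nonsmooth critics by smoothing the Bellman equation, which changes the objective. We keep the objective, and use the performance difference identity of Kakade and Langford (2002).

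**Composite Functions and Critical Values.** Recovering the regularity of $F$ from that of $F\circ g$ is a classical problem for analytic maps and group invariants (Glaeser, 1963; Schwarz, 1975). For $n=m$ it is related to the regularity of inverse homeomorphisms (Csörnyei et al., 2010). The exponent $1+(n-m)/2$ is the one at which points of rank at most $m-2$ have an image of zero $m$-dimensional measure (Federer, 1969, 3.4.3; see also Bates, 1992). We need a finite bound for the whole image.

Our proof borrows the rescaling induction of Yomdin (1987) and Gromov (1987). It also uses triods to control level sets, as in Alberti et al. (2013). Our counterexample adapts Kaufman's (1979) singular map of a cube onto a square.

## 3 Background

### 3.1 Continuous MDP Homomorphisms

Let $\mathcal M=(\mathcal S,\mathcal A,\tau,R,\gamma)$ and $\bar{\mathcal M}=(\bar{\mathcal S},\bar{\mathcal A},\bar\tau,\bar R,\gamma)$ be MDPs on standard Borel spaces, with Borel kernels, bounded Borel rewards and $0\le\gamma<1$.

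**Definition 1 (MDP Homomorphism).** A homomorphism consists of a Borel surjection $f:\mathcal S\to\bar{\mathcal S}$ and surjections $g_s:\mathcal A\to\bar{\mathcal A}$, jointly Borel in $(s,a)$, such that

$$
\bar R(f(s),g_s(a))=R(s,a),\qquad \bar\tau_{g_s(a)}(\cdot\mid f(s))=f_*\tau_a(\cdot\mid s).
$$

The initial laws are $p_1$ and $\bar p_1=f_*p_1$. An abstract policy is a Borel map $(\theta,\bar s,\xi)\mapsto\bar\pi_\theta(\bar s,\xi)\in\bar{\mathcal A}$, where the noise $\xi\sim\nu$ is drawn afresh at each step. It is deterministic if it does not depend on $\xi$. We write $\bar V^\theta$ and $\bar Q^\theta$ for its value functions and $\rho^\theta=\sum_t\gamma^t\,\mathrm{Law}(\bar s_t)$ for its discounted state measure.

A *lifted policy* is a universally measurable kernel $\pi^\uparrow_\theta(\cdot\mid s)$ whose image under $g_s$ is the law of $\bar\pi_\theta(f(s),\xi)$. Its expected return in $\mathcal M$ is $J(\theta)$.

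### 3.2 Policy Gradient Theorems

Gradients below are vectors of classical partial derivatives, unless called weak. For $\bar{\mathcal A}\subset\mathbb R^m$, put

$$
\mathrm{HPG}(\theta)=\int\rho^\theta(d\bar s)\int\nu(d\xi)\;\nabla_{\bar a}\bar Q^\theta(\bar s,\bar a)\Big|_{\bar a=\bar\pi_\theta(\bar s,\xi)}\nabla_\theta\bar\pi_\theta(\bar s,\xi).\tag{2}
$$

We call (2) *well defined* if its integrand exists almost everywhere and is absolutely integrable.

**Theorem 2 (Panangaden et al., 2024).** *Suppose that each $g_s$ is a local diffeomorphism, that both policies are deterministic, and that the encoders, both MDPs and both policies satisfy the regularity conditions in Appendix A of that paper. Then $\nabla J(\theta)=\mathrm{HPG}(\theta)$.*

### 3.3 Smoothness Classes

Write $I=[0,1]^n$. For real $k=j+\alpha$, with $j$ an integer and $0<\alpha\le1$, let $\|u\|_k$ be the sum of the supremum norms of the derivatives of order at most $j$ and the $\alpha$-Hölder seminorms of those of order $j$.

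A $C^1$ map is *rank-regular* if the rank of its derivative is constant in a neighbourhood of almost every point. Submersions and real-analytic maps are rank-regular.

Hausdorff measure is denoted by $\mathcal H^j$, and $W^{1,1}$ is the space of integrable functions with integrable weak gradient. In Section 4, constants $c,C$ depend only on $n,m,k,\ell$.

## 4 Properties of Homomorphic Images

### 4.1 Lifting Policies and Value Equivalence

We first record the value equivalence of Panangaden et al. (2024), with a lift that is measurable in the state.

**Proposition 3 (Value Equivalence).** *Every abstract policy has a lift, which can be taken deterministic if the abstract policy is. Every lift satisfies $J(\theta)=\int\bar V^\theta\,d\bar p_1$.*

*Proof.* By (T1) in Appendix B, there is a universally measurable choice $a(s,\bar a)\in g_s^{-1}(\bar a)$. Playing $a(s,\bar\pi_\theta(f(s),\xi))$ gives a lift. For any lift, Definition 1 and a change of variables show that $\bar V^\theta\circ f$ solves its Bellman equation. The bounded solution is unique because $\gamma<1$. ∎

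### 4.2 Regularity of Abstract Functions

Abstract rewards and transition densities are functions $F$ for which only $F\circ g_s$ is known to be smooth. The next theorem describes what $F$ inherits.

**Theorem 4 (Inherited Regularity).** *Let $n-m<\beta$. Let $g_1,\dots,g_N:I\to\mathbb R^m$ be rank-regular, with $\|g_j\|_k\le L$. Suppose $F:\bigcup_jg_j(I)\to\mathbb R$ satisfies $\|F\circ g_j\|_\ell\le L$ for all $j$. Then $F$ is continuous, and for every open $\Omega\subset\bigcup_jg_j(I)$,*

$$
F\in W^{1,1}(\Omega),\qquad\int_\Omega|\nabla F|\le CNL^m.
$$

We prove this by estimating the size of the graph of $F$. If $m\ge3$, we may and do replace $\ell$ by $\min(k,\ell)$. For $m\ge2$ the hypothesis then reads

$$
\eta:=k+\ell-2-(n-m)>0.
$$

Call $G=(g,q)$, with values in $\mathbb R^m\times\mathbb R$, a *graph map* if $g(x)=g(x')$ implies $q(x)=q(x')$. A graph map on $I$ is *normalized* if $\|g\|_k\le1$ and $\|q\|_\ell\le1$.

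A *scaling* is a map $T(y,t)=(by,b't)+z$ with $b,b'>0$, and its *weight* is $w(T)=b^{m-1}b'$. Weights multiply under composition. Graph maps remain graph maps under scalings and under arbitrary precomposition.

For $i\le m$, let $\Pi_i:\mathbb R^{m+1}\to\mathbb R^m$ delete the coordinate $y_i$. Using upper integrals, define

$$
W(E)=\sum_{i=1}^m\int^*_{\mathbb R^m}\#\big(E\cap\Pi_i^{-1}(z)\big)\,dz.
$$

This set function is monotone and countably subadditive. It vanishes exactly when every $\Pi_i(E)$ is null. A change of variables and (T3) give

$$
W(TE)=w(T)W(E),\qquad W(E)\le C\mathcal H^m(E).\tag{3}
$$

The first lemma shows that $m-1$ nondegenerate directions suffice to control a graph map. This is the reason the threshold is lower than Sard's.

**Lemma 5 (Nondegenerate Pieces).** *Let $U\subset\mathbb R^{m-1}$ and $V\subset\mathbb R^{n-m+1}$ be closed cubes of side at most one, where $U$ is a point of unit mass if $m=1$. Let $G$ be a $\Lambda$-Lipschitz graph map on $U\times V$, with $\Lambda\ge1$. Suppose that, after permuting the $m+1$ target coordinates, $G(u,v)=(u,\Psi(u,v))$. Then $X=G(U\times V)$ satisfies $\mathcal H^m(X)\le C\Lambda^m$. Moreover, for every closed null set $Z\subset U\times V$,*

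$$
\mathcal H^m\big(X\setminus G((U\times V)\setminus Z)\big)=0.
$$

*Proof.* Put $K_u=\Psi(u,V)\subset\mathbb R^2$. Call $u$ *simple* if $K_u$ is a point, an arc or a simple closed curve.

*Step 1: every Borel set of non-simple $u$ is null.* Suppose $q$ is not among the coordinates $u$. Then $\Psi$ consists of $q$ and one component of $g$. By the graph property, the latter coordinate is injective on $K_u$. So $K_u$ is homeomorphic to a compact connected subset of $\mathbb R$, and every $u$ is simple.

Otherwise write $u=(u',t)$, where $t$ is the value of $q$. For fixed $u'$, the graph property makes the sets $K_{(u',t)}$ pairwise disjoint. By (T2), only countably many $t$ give a non-simple $u$. Fubini's theorem finishes the step.

*Step 2: simple slices are short.* For simple $u$, we can write $\Psi(u,\cdot)=\omega\circ\vartheta$ with $\vartheta:V\to\mathbb R$ continuous. For a closed curve, $\vartheta$ is a lift to the universal cover, which exists because $V$ is convex. The segment from a minimizer to a maximizer of $\vartheta$ is mapped onto $K_u$. Hence

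$$
\mathcal H^1(K_u)\le\Lambda\sqrt n.\tag{4}
$$

Suppose also that the section $Z_u$ is null, as it is for almost every $u$. By Fubini's theorem, almost every pair of points of $V$ spans a segment that meets $Z_u$ in zero length. Choose a sequence of such segments whose endpoints tend to the minimizer and the maximizer. Their images cover $K_u$, except possibly $\omega(\min\vartheta)$ and $\omega(\max\vartheta)$. Therefore

$$
\mathcal H^1\big(K_u\setminus\Psi(u,V\setminus Z_u)\big)=0.\tag{5}
$$

*Step 3: slices control area.* For Borel $E\subset X$, define $\mu(E)=\int_U\mathcal H^1(E_u)\,du$. For compact $E$ the integrand is Borel, because the approximations to $\mathcal H^1(E_u)$ by open covers are upper semicontinuous in $u$. Step 1 and (4) give $\mu(X)\le\Lambda\sqrt n$. Dynkin's lemma then gives measurability for all Borel $E$, so $\mu$ is a finite measure.

The points of $X$ whose slice is a singleton lie in $G(U\times\{v\})$ for any fixed $v$. This set is $\mathcal H^m$-null.

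Let $(u_0,z_0)$ be any other point of $X$. For small $\delta$, the slice $K_{u_0}$ has a point at distance at least $3\delta$ from $z_0$. If $|u-u_0|\le\delta/\Lambda$, the connected set $K_u$ has a point within $\delta$ of $z_0$ and another at distance at least $2\delta$. Thus $\mathcal H^1(K_u\cap\bar B(z_0,2\delta))\ge\delta$. Integrating over these $u$ gives

$$
\mu\big(\bar B((u_0,z_0),3\delta)\big)\ge c\Lambda^{1-m}\delta^m.
$$

By (T3), $\mathcal H^m(E)\le C\Lambda^{m-1}\mu(E)$ for all Borel $E\subset X$. Taking $E=X$ proves the first assertion. The set in the second assertion is Borel, because $(U\times V)\setminus Z$ is $\sigma$-compact. It is $\mu$-null by Step 1 and (5). ∎

To avoid boundary effects, we *fold* a normalized graph map by precomposing it with $x\mapsto\big((1-\cos\pi x_i)/2\big)_{i\le n}$. The folded map $G$ is defined on $\mathbb R^n$ and has norms at most $C$. Both $G(I)$ and $G(\mathbb R^n)$ equal the original image. Folding preserves rank-regularity, since it is a local diffeomorphism off the integer hyperplanes.

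Put $G^\circ=G$ if $\ell>1$ and $G^\circ=(g,0)$ if $\ell=1$. In both cases $DG^\circ$ is bounded and uniformly Hölder continuous. For $m\ge2$, let $\sigma(x)$ be the $(m-1)$-th largest singular value of $DG^\circ(x)$, and let $k_*=\max(k,\ell)$.

**Lemma 6 (Degenerate Pieces).** *Let $m\ge2$, let $G$ be a folded normalized graph map, and let $1/r$ be a positive integer. There are finitely many normalized graph maps $G_j$ and scalings $T_j$ such that*

$$
G\big(\{x\in I:\sigma(x)\le r^{k_*-1}\}\big)\subset\bigcup_jT_jG_j(I),\qquad\sum_jw(T_j)\le Cr^\eta.
$$

*Proof.* Divide $I$ into $r^{-n}$ cubes $x_0+rI$. For one such cube, set

$$
\tilde G(x)=\big(r^{-k}g(x_0+rx),\;r^{-\ell}q(x_0+rx)\big),\qquad x\in I.
$$

Write $\tilde G=P+E$, where $P$ is the Taylor polynomial at $0$. Its degree is $\lceil k\rceil-1$ in the first $m$ components and $\lceil\ell\rceil-1$ in the last. The corresponding parts of $E$ have $k$-norm and $\ell$-norm at most $C$. Consequently,

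$$
\big|DP(x)-\operatorname{diag}(r^{1-k},\dots,r^{1-k},r^{1-\ell})\,DG^\circ(x_0+rx)\big|\le C.
$$

When $\ell=1$, the last row of both matrices is zero.

Consider the points where $\sigma(x_0+rx)\le r^{k_*-1}$. There the first $m-2$ singular values of $DP$ are at most $Cr^{1-k_*}$, and the others are at most $C$. By (T4), the image of these points under $P$ is covered by

$$
Cr^{-(m-2)(k_*-1)}=Cr^{-(m-2)(k-1)}
$$

closed unit balls. The equality holds because either $m=2$ or $k_*=k$.

For each ball, with centre $z$, apply (T5) to

$$
\{(x,P(x)-z):x\in I,\ |P(x)-z|^2\le1\}.
$$

This set is covered by at most $C$ maps on $I$ of $k_*$-norm at most $C$. Each has the form $(\varphi,P\circ\varphi-z)$, with $\varphi:I\to I$. The graph map

$$
\tilde G\circ\varphi-z=(P\circ\varphi-z)+E\circ\varphi
$$

therefore becomes normalized after division by a constant. Undoing this division, the translation and the rescaling is a scaling of weight at most $Cr^{(m-1)k+\ell}$. Summing over cubes, balls and maps gives total weight at most

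$$
C\,r^{-n}\,r^{-(m-2)(k-1)}\,r^{(m-1)k+\ell}=Cr^\eta.\qquad∎
$$

A normalized graph map takes values in $[-1,1]^{m+1}$. Hence every such piece satisfies

$$
|\Pi_i(T_jG_j(I))|\le2^mw(T_j).\tag{6}
$$

*Proof of Theorem 4.* The maps $g_j$ together form a quotient map from $N$ disjoint copies of $I$, so $F$ is continuous. In Steps 1–3, $G=(g,q)$ is a folded normalized graph map.

*Step 1: local coordinates.* Let $m\ge2$ and $\sigma(x_0)\ge\varepsilon>0$. By the Cauchy–Binet formula, some minor of $DG^\circ(x_0)$ of order $m-1$ has absolute value at least $c\varepsilon^{m-1}$. Let $u(x)$ be the components of $G$ in the rows of this minor. Let $v(x)$ be the coordinates of $x$ outside its columns.

By the inverse function theorem, $x\mapsto(u(x),v(x))$ has a Lipschitz local inverse on a cube $U\times V$, whose image contains a ball $B(x_0,\delta)$. The radius $\delta$ and the Lipschitz constant depend only on $\varepsilon,n,m,k,\ell$, because $DG^\circ$ is bounded and uniformly Hölder. Lemma 5 applies to $G$ in these coordinates. If $m=1$, it applies directly with $V=I$.

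*Step 2: $W(G(I))\le C$.* For $m=1$ this follows from Lemma 5 and (3). For $m\ge2$, fix $r$ so small that the total weight in Lemma 6 is at most $1/2$. The set $\{x\in I:\sigma(x)>r^{k_*-1}\}$ is covered by a bounded number of the balls from Step 1. Therefore

$$
G(I)\subset Y\cup\bigcup_jT_jG_j(I),\qquad W(Y)\le C_1,\qquad\sum_jw(T_j)\le\tfrac12,
$$

with $C_1$ independent of $G$.

Fold each $G_j$, decompose it in the same way, and continue. The pieces at depth $p$ have total weight at most $2^{-p}$. By (3), all the scaled sets $Y$ together contribute at most $2C_1$. A point of $G(I)$ outside these sets lies in a piece of every depth. By (6), the set of such points has null projections under every $\Pi_i$. Hence $W(G(I))\le2C_1$.

*Step 3: the exceptional set.* Now suppose $g$ is rank-regular, and let

$$
O=g(\{x\in\mathbb R^n:\operatorname{rank}Dg(x)=m\}),
$$

which is open. We claim that

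$$
W\big(G(I)\setminus(O\times\mathbb R)\big)=0.\tag{7}
$$

Let $Z$ be the closed null set of points near which the rank of $Dg$ is not constant. For $m\ge2$, letting $r\to0$ in Lemma 6 and using (6) gives $W(G(I\cap\{\sigma=0\}))=0$. The rest of $I$, or all of $I$ when $m=1$, is covered by countably many of the coordinate neighbourhoods from Step 1. In those coordinates $Z$ is still closed and null. By Lemma 5, $G(I)$ is contained in $G(\mathbb R^n\setminus Z)$ up to a $W$-null set.

Points of rank $m$ are mapped into $O\times\mathbb R$. Suppose instead that the rank equals $j<m$ near a point. By the constant rank theorem, a neighbourhood of that point has the same image under $g$ as a $j$-dimensional $C^1$ disc. By the graph property, it also has the same image under $G$, and this image is $\mathcal H^m$-null. A countable cover proves (7).

*Step 4: absolute continuity.* Apply Steps 2 and 3 to the maps $L^{-1}(g_j,F\circ g_j)$ and scale back. Let $\Gamma$ be the graph of $F$, and let $O$ now be the union of the resulting open sets. Then

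$$
W(\Gamma)\le CNL^m,\qquad W(\Gamma\setminus(O\times\mathbb R))=0.
$$

The function $F$ is locally Lipschitz on $O$, because a submersion has local $C^1$ right inverses.

Fix $i\le m$, and index the lines parallel to $e_i$ by $y'\in\mathbb R^{m-1}$. The number $\#(\Gamma\cap\Pi_i^{-1}(y',t))$ counts the solutions of $F=t$ on the line $y'$. By the indicatrix formula in (T6), the variation of $F$ along the part of this line in $\Omega$ has integral over $y'$ at most $W(\Gamma)$. In particular, the variation is finite on almost every line.

Since $\Pi_i(\Gamma\setminus(O\times\mathbb R))$ is null, on almost every line $F$ maps the points outside $O$ to a null set. On such a line it maps all null sets to null sets. By the Banach–Zarecki theorem, $F$ is locally absolutely continuous on almost every line, and $\int_\Omega|\partial_iF|\le W(\Gamma)$. The characterization of $W^{1,1}$ in (T6) completes the proof. ∎

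## 5 Homomorphic Policy Gradient

### 5.1 HPG Theorem for a Regular Image

The proof of Theorem 2 differentiates the lifted policy and inverts the Jacobian of $g_s$. Neither operation is needed.

**Theorem 7 (HPG for Arbitrary Encoders).** *Suppose the deterministic policy gradient formula holds in $\bar{\mathcal M}$ at $\theta$, as it does under the conditions of Silver et al. (2014, Theorem 1). Then $\nabla J(\theta)=\mathrm{HPG}(\theta)$ for every homomorphism onto $\bar{\mathcal M}$ and every choice of lifts.*

*Proof.* By Proposition 3, $J$ and the abstract return are the same function of $\theta$. Expression (2) is the policy gradient formula for the abstract return. ∎

### 5.2 HPG Theorem Under Action Collapse

We now assume no smoothness of $\bar{\mathcal M}$. Conditions 1–3 in Appendix A require a piecewise rank-regular encoder of class $k$, and actual rewards and transition densities piecewise of class $\ell$. They also require the policy's parameters or noise to move its action in every direction, as an output bias does.

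**Theorem 8 (HPG Under Action Collapse).** *Assume Conditions 1–3 and $n-m<\beta$. For every choice of lifts, $J$ is continuous and belongs to $W^{1,1}(\Theta)$. For almost every $\theta\in\Theta$, expression (2) is well defined, the partial derivatives of $J$ exist, and*

$$
\nabla J(\theta)=\mathrm{HPG}(\theta).
$$

*In particular, $\mathrm{HPG}$ is the weak gradient of $J$.*

*Proof.* We write $x,x'$ for abstract states and $y$ for abstract actions. Constants may now also depend on $L$ and $\gamma$. We use the following fact twice.

**Claim 9.** *Let $\mu$ be a probability measure on a standard Borel space, $D$ an open subset of a Euclidean space, and $u(z,t)$ bounded and jointly measurable. Suppose $u(z,\cdot)$ is continuous and in $W^{1,1}(D)$ for almost every $z$, with $\iint|\nabla_tu|\,dt\,d\mu<\infty$. Then $t\mapsto u(\cdot,t)$ is continuous into $L^1(\mu)$ and locally absolutely continuous on almost every coordinate line. At almost every $t$, its partial derivatives exist in $L^1(\mu)$ and equal $\partial_iu(\cdot,t)$.*

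Continuity follows from dominated convergence. By (T6) and Fubini's theorem, on almost every line parallel to $e_i$, almost every $u(z,\cdot)$ is locally an indefinite integral of $\partial_iu(z,\cdot)$, and this derivative is jointly integrable. On that line the $L^1$-valued map is locally an indefinite Bochner integral. Lebesgue's differentiation theorem for such integrals proves the claim.

*Step 1: the abstract data.* By (T1), after a change on a $\lambda$-null set, there is a Borel map $x\mapsto s(x)$ with $f(s(x))=x$ for almost every $x$. The fibres of $g_s$ are compact, so (T1) also gives a Borel choice $a(x,y)\in g_{s(x)}^{-1}(y)$. Put

$$
\bar p(x'\mid x,y)=p(x'\mid s(x),a(x,y)).
$$

Fix $x$ with $f(s(x))=x$. Then $\bar p(\cdot\mid x,y)$ is a density of $\bar\tau_y(\cdot\mid x)$ for every $y$.

If $g_{s(x)}(a)=g_{s(x)}(a')$, the densities $p(\cdot\mid s(x),a)$ and $p(\cdot\mid s(x),a')$ agree almost everywhere. Apply this to a countable dense set of such pairs, and use continuity in the action. For almost every $x'$ we obtain

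$$
\bar p(x'\mid x,g_{s(x)}(a))=p(x'\mid s(x),a)\quad\text{for all }a.
$$

Theorem 4 thus applies to $\bar R(x,\cdot)$ and to almost every $\bar p(x'\mid x,\cdot)$. These functions are continuous and in $W^{1,1}(\Omega)$, and

$$
H(x,y):=|\nabla_y\bar R(x,y)|+\int|\nabla_y\bar p(x'\mid x,y)|\,\lambda(dx')
\quad\text{satisfies}\quad\int_\Omega H(x,y)\,dy\le C.
$$

By Claim 9, for $y$ outside a null set that does not depend on $\theta$,

$$
\nabla_y\bar Q^\theta(x,y)=\nabla_y\bar R(x,y)+\gamma\int\nabla_y\bar p(x'\mid x,y)\,\bar V^\theta(x')\,\lambda(dx').\tag{8}
$$

In particular, $|\nabla_y\bar Q^\theta|\le CH$. The derivatives and exceptional sets are jointly measurable, because continuity allows difference quotients to be taken along rational increments.

By Condition 3, identity (8) holds at $y=\bar\pi_\theta(x,\xi)$ for almost every $(\theta,x,\xi)$, and

$$
\int_\Theta\iint H(x,\bar\pi_\theta(x,\xi))\,d\nu\,d\lambda\,d\theta\le C.\tag{9}
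$$

By Condition 2, the abstract state has law at most $L\lambda$ at every time. So $\rho^\theta$ has a density $\rho_\theta\le L/(1-\gamma)$. Hence (2) is well defined for almost every $\theta$ and is integrable over $\Theta$.

*Step 2: composition with the policy.* For $F\in W^{1,1}(\Omega)$ and fixed $x$, we have the weak identity

$$
\nabla_\theta\int F(\bar\pi_\theta(x,\xi))\,d\nu=\int\nabla F(\bar\pi_\theta(x,\xi))\,\nabla_\theta\bar\pi_\theta(x,\xi)\,d\nu.\tag{10}
$$

For smooth $F\in W^{1,1}(\Omega)$, this follows from the chain rule and Fubini's theorem. By Condition 3, both integrals define bounded linear maps from $W^{1,1}(\Omega)$ to $L^1(\Theta)$. Density of smooth functions gives the general case.

Define

$$
R_\theta(x)=\int\bar R(x,\bar\pi_\theta(x,\xi))\,d\nu,\qquad P_\theta(x,x')=\int\bar p(x'\mid x,\bar\pi_\theta(x,\xi))\,d\nu.
$$

For almost every $(x,x')$, both are continuous in $\theta$. By (9) and (10), Claim 9 applies to $\theta\mapsto R_\theta\in L^1(\lambda)$ and to $\theta\mapsto P_\theta\in L^1(\lambda\otimes\lambda)$.

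*Step 3: the return.* The Bellman equation for $\bar V^\theta$ and the balance equation

$$
\rho_{\theta'}=\frac{d\bar p_1}{d\lambda}+\gamma\int\rho_{\theta'}(x)P_{\theta'}(x,\cdot)\,\lambda(dx)
$$

give, together with Proposition 3, the performance difference identity

$$
J(\theta')-J(\theta)=\int\rho_{\theta'}(x)\Big[(R_{\theta'}-R_\theta)(x)+\gamma\int(P_{\theta'}-P_\theta)(x,x')\bar V^\theta(x')\,\lambda(dx')\Big]\lambda(dx).\tag{11}
$$

Thus $|J(\theta')-J(\theta)|\le C(\|R_{\theta'}-R_\theta\|_{L^1}+\|P_{\theta'}-P_\theta\|_{L^1})$. It follows that $J$ is continuous, and locally absolutely continuous on almost every coordinate line. Subtracting the balance equations for $\theta$ and $\theta'$ also gives

$$
\|\rho_{\theta'}-\rho_\theta\|_{L^1}\le\frac{\gamma L}{(1-\gamma)^2}\|P_{\theta'}-P_\theta\|_{L^1}.
$$

Take $\theta$ outside the null sets of Steps 1 and 2. Put $\theta'=\theta+te_i$ in (11), divide by $t$, and let $t\to0$. The bracket divided by $t$ converges in $L^1(\lambda)$. The densities $\rho_{\theta'}$ are uniformly bounded and converge to $\rho_\theta$ in $L^1(\lambda)$. Therefore

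$$
\partial_iJ(\theta)=\int\rho_\theta(x)\Big[\partial_iR_\theta(x)+\gamma\int\partial_iP_\theta(x,x')\bar V^\theta(x')\,\lambda(dx')\Big]\lambda(dx).
$$

Substitute (10), exchange the integrals using (9), and apply (8). The result is the $i$-th component of (2). Since this is integrable over $\Theta$, (T6) gives $J\in W^{1,1}(\Theta)$. ∎

### 5.3 Sharpness of the Threshold

Beyond the threshold, the abstract reward can increase on a set of abstract actions of measure zero. Formula (2) does not detect this increase.

**Theorem 10 (Failure of HPG).** *Let $n-m>\beta$. There are an MDP, a homomorphism and a deterministic policy satisfying Conditions 1–3 such that, for every $\theta\in\Theta$, expression (2) is well defined and*

$$
\frac{\partial J}{\partial\theta_1}(\theta)=\frac1{1-\gamma},\qquad\mathrm{HPG}(\theta)_1=-\frac1{1-\gamma}.
$$

*If rank-regularity is dropped from Condition 1, the same happens for all $1\le m\le n$, with a $C^\infty$ encoder and a $C^\infty$ actual MDP.*

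Fix a perfect, nowhere dense set $K\subset\mathbb R$ of period $1/2$ with $|K\cap[0,\frac12]|=\frac14$. Let $\psi'$ be a smooth nonnegative function of period $1/2$ and mean one whose zero set is $K$. Let $\psi$ be its primitive with $\psi(0)=0$. Since $K$ is perfect, all derivatives of $\psi$ vanish on $K$, so

$$
|\psi^{(p)}(t)|\le C_{p,M}\operatorname{dist}(t,K)^M\qquad(p,M\ge1).\tag{12}
$$

The function $\psi$ is strictly increasing. Its inverse $\zeta$ is smooth outside the closed null set $\psi(K)$, and for every $t$,

$$
\zeta(t+\tfrac12)-\zeta(t)=\tfrac12,\qquad\int_t^{t+1/2}\zeta'=\big|[0,\tfrac12]\setminus K\big|=\tfrac14.\tag{13}
$$

**Lemma 11.** *Let $k>1$ and $\ell'\ge1$, and let $n'>k+\ell'$ be an integer. There is a surjection $\kappa=(\kappa_1,\kappa_2):\mathbb R^{n'}\to\Sigma=[-\frac12,\frac12]^2$, vanishing outside the unit ball, such that:*

- *$\|\kappa_1\|_{\ell'}$ and $\|\kappa_2\|_k$ are finite;*
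- *$\psi\circ\kappa_1$ is $C^\infty$;*
- *$(\psi\circ\kappa_1,\kappa_2)$ is rank-regular.*

*Proof.* Put $N_1=2\lceil r^{-\ell'}\rceil$, $N_2=2\lceil r^{-k}\rceil$ and $D=\operatorname{diag}(1/N_1,1/N_2)$. Since $k+\ell'<n'$, for small $r$ the open unit ball $B$ contains $N_1N_2$ disjoint closed balls $\bar B(x_i,2r)$. Match them with the $N_1N_2$ rectangles $c_i+D\Sigma$ that tile $\Sigma$. Every $c_i$ has nonzero second coordinate, because $N_2$ is even.

Let $\chi$ be a smooth radial function equal to $1$ on $\bar B$ and to $0$ outside $2B$, with nonzero gradient in between. Let $e(x)=\exp(-1/(1-|x|^2))$ on $B$ and $e=0$ elsewhere. Define

$$
\omega_0(x)=\sum_i\chi\Big(\frac{x-x_i}r\Big)c_i,\qquad
\omega_1(x)=\tfrac12\big(\sin(M_0e(x)x^1),\ \sin(M_0e(x)x^2)\big),
$$

where $x^1,x^2$ are the first two coordinates of $x$. Both maps are smooth, take values in $\Sigma$, and vanish outside $B$. For large $M_0$, we have $\omega_1(B)=\Sigma$. The map $\omega_1$ is analytic in $B$ and has rank two at $0$, so it has rank two almost everywhere in $B$.

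*Construction.* We build a tree. A node $v$ of depth $j$ carries a ball $B_v=B(x_v,r^j)$ and a rectangle $\Sigma_v=c_v+D^j\Sigma$. The root carries $B$ and $\Sigma$. A node is a leaf if the projection of $\Sigma_v$ to the first axis misses $K$. Otherwise it has $N_1N_2$ children, with centres $x_v+r^jx_i$ and $c_v+D^jc_i$.

Attach to $v$ the function $D^j\omega((x-x_v)/r^j)$, where $\omega=\omega_1$ at leaves and $\omega=\omega_0$ elsewhere. Let $\kappa^{(j)}$ be the sum of these functions over all nodes of depth at most $j$, and let $\kappa^{(-1)}=0$. By induction, for $v$ of depth $j$,

$$
\kappa^{(j-1)}=c_v\ \text{on }\bar B_v,\qquad\kappa^{(j)}(B_v)\subset\Sigma_v.
$$

*Smoothness.* The balls of depth $j$ are disjoint. Hence the derivatives of order $p$ of the two components of $\kappa^{(j)}-\kappa^{(j-1)}$ are bounded by $C_p2^{-j}r^{j(\ell'-p)}$ and $C_p2^{-j}r^{j(k-p)}$. By interpolation, the components have $\ell'$-norm and $k$-norm at most $C2^{-j}$, respectively. So $\kappa=\lim_j\kappa^{(j)}$ has the stated finite norms.

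For $v$ of depth $j\ge1$, the parent of $v$ is not a leaf. Every first coordinate in $\Sigma_v$ is therefore within $N_1^{1-j}$ of $K$. By (12) and the chain rule, the derivatives of order $p\ge0$ of $\psi\circ\kappa_1^{(j)}-\psi\circ\kappa_1^{(j-1)}$ are $O(r^{j(M-p)})$ for every $M$. Thus $\psi\circ\kappa_1$ is $C^\infty$.

*Surjectivity.* Given $z\in\Sigma$, descend the tree through rectangles containing $z$. If the path ends at a leaf $v$, then $z\in\Sigma_v=\kappa(B_v)$. Otherwise the common point of the nested closed balls is mapped to $\lim c_v=z$.

*Rank.* The points lying in balls of every depth form a null set, since $N_1N_2r^{n'}\le2^{-n'}$. Near almost every other point, one of three cases occurs.

- The map $\kappa$ is constant, and $(\psi\circ\kappa_1,\kappa_2)$ has rank zero.
- We have $\kappa=c_v+t(x)D^jc_i$ with $\nabla t\ne0$. The rank is one, because $c_i$ has nonzero second coordinate.
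- The point lies in a leaf ball and $D\kappa$ has rank two. There $\psi'(\kappa_1)>0$, so the rank is two. ∎

*Proof of Theorem 10.* Since $\beta$ is finite, $m\ge2$. Put $\ell'=\ell$ if $m=2$ and $\ell'=\min(k,\ell)$ otherwise. Then $n'=n-m+2$ exceeds $k+\ell'$, so Lemma 11 applies. Take $\mathcal A=[-1,1]^n$, and write $a=(x,z)\in\mathbb R^{n'}\times\mathbb R^{m-2}$. The encoder and the rewards will not depend on the state.

If $\ell'=\ell$, define

$$
g(a)=(\psi(\kappa_1(x)),\kappa_2(x),z),\qquad\bar R(y)=4\zeta(y_1)-3y_1.
$$

Then $R=\bar R\circ g=4\kappa_1-3\psi\circ\kappa_1$ is of class $\ell$.

If $\ell'<\ell$, then $m\ge3$ and $\ell'=k$. Define

$$
g(a)=(\psi(\kappa_1(x)),\kappa_2(x),z_1+\kappa_1(x),z_2,\dots,z_{m-2}),\qquad\bar R(y)=4\zeta(y_1)-3y_1-4y_3.
$$

Then $R=\bar R\circ g=-4z_1-3\psi\circ\kappa_1$ is $C^\infty$.

In both cases $g$ is of class $k$. Its rank is $m-2$ plus the rank of $(\psi\circ\kappa_1,\kappa_2)$, so it is rank-regular. Its image $\bar{\mathcal A}$ contains $[-\frac12,\frac12]^m$.

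Let $\mathcal S=\bar{\mathcal S}=[-\frac14,\frac14]$, with $f$ the identity. Draw every state uniformly and independently of the past. Take $\Theta=(-\frac14,\frac14)^m$ and $\bar\pi_\theta(s)=\theta+se_1$. Conditions 1–3 hold with one affine patch, $\lambda$ uniform and $p\equiv1$. Moreover,

$$
(1-\gamma)J(\theta)=2\int_{-1/4}^{1/4}\bar R(\theta+se_1)\,ds,\qquad\bar Q^\theta(s,y)=\bar R(y)+\gamma J(\theta).
$$

Since $\zeta'$ exists almost everywhere and is locally integrable, (2) is well defined for every $\theta$. By (13),

$$
(1-\gamma)\,\partial_1J=2\big(4\cdot\tfrac12-\tfrac32\big)=1,\qquad(1-\gamma)\,\mathrm{HPG}_1=2\big(4\cdot\tfrac14-\tfrac32\big)=-1.
$$

For the last assertion, take $g(a)=(\psi(a_1),a_2,\dots,a_m)$ and $R(a)=4a_1-3\psi(a_1)$. Both are $C^\infty$, and the abstract reward is again $4\zeta(y_1)-3y_1$. ∎

### 5.4 Comparing the HPG Theorems

**Collapsed Dimensions.** Theorem 2 requires $n=m$. For $k=\ell$ and $m\ge2$, Theorem 8 applies when $k>1+(n-m)/2$, and Theorem 10 applies when $k<1+(n-m)/2$. Sard's theorem requires $k\ge1+(n-m)$. Theorem 8 therefore covers a range in which critical values need not form a null set.

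**Neural Encoders.** Suppose $\mathcal A$ is a cube and $\bar{\mathcal A}$ is bounded. Real-analytic encoders with derivatives bounded uniformly in $s$ satisfy Condition 1 for every $k$. So do ReLU networks of fixed size with bounded weights. They are affine on a bounded number of simplices, each of which is a polynomial image of $I$. For these encoders, Lipschitz rewards and transition densities suffice for any number of collapsed dimensions.

**Exceptional Parameters.** Theorem 7 holds at every parameter, whereas Theorem 8 allows a null set of exceptions. This is necessary. With one state, $g(a)=a^3$, $R(a)=a$ and $\bar\pi_\theta=\theta$, the return is $\theta^{1/3}/(1-\gamma)$. The exceptions disappear under parameter noise. If $\epsilon$ has a smooth compactly supported density, the weak gradient identity gives

$$
\nabla_\theta\,\mathbb E[J(\theta+\epsilon)]=\mathbb E[\mathrm{HPG}(\theta+\epsilon)]
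$$

at every $\theta$ for which the support of $\theta+\epsilon$ lies in $\Theta$.

## 6 Conclusion

Deterministic homomorphic policy gradients remain valid when the encoder removes action dimensions, has critical points, and produces a nonsmooth abstract MDP. Under Conditions 1–3, the formula holds when fewer than $\beta$ dimensions are removed and can fail when more than $\beta$ are removed. Our induction loses a constant factor at each scale, so it does not decide the case of equality. We have also not treated abstract transitions without bounded densities.

## Appendix A. Assumptions and Conditions

Fix integers $1\le m\le n$ and real numbers $k>1$, $\ell\ge1$ and $L\ge1$.

**Condition 1 (Encoder).** The space $\mathcal A$ is compact metric, and $\bar{\mathcal A}\subset\mathbb R^m$ has interior $\Omega$. For each $s$, the space $\mathcal A$ is covered by the images of at most $L$ continuous maps $\varphi:I\to\mathcal A$, called patches. For each patch, $g_s\circ\varphi$ is rank-regular and $\|g_s\circ\varphi\|_k\le L$.

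The basic case is $\mathcal A=I$, with the identity as the only patch.

**Condition 2 (Actual MDP).** There are a probability measure $\lambda$ on $\bar{\mathcal S}$ with $f_*p_1\le L\lambda$ and a Borel function $p\ge0$ with

$$
\tau_a(f^{-1}(E)\mid s)=\int_Ep(\bar s'\mid s,a)\,\lambda(d\bar s').
$$

For all $s,\bar s'$ and every patch $\varphi$ at $s$, both $R(s,\varphi(\cdot))$ and $p(\bar s'\mid s,\varphi(\cdot))$ have $\ell$-norm at most $L$.

The patches together form a quotient map, so $g_s$, $R$ and $p$ are continuous in $a$. No continuity in the state is required.

**Condition 3 (Policy).** The set $\Theta\subset\mathbb R^d$ is bounded and open. Each map $\theta\mapsto\bar\pi_\theta(\bar s,\xi)$ is $C^1$, takes values in $\Omega$, and has derivative bounded by $L$. For every $\bar s$ and every Borel $E\subset\Omega$,

$$
\int_\Theta\nu\{\xi:\bar\pi_\theta(\bar s,\xi)\in E\}\,d\theta\le L|E|.
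$$

For $\bar{\mathcal A}=[-1,1]^m$, an example is the deterministic policy $\tanh(b+u_w(\bar s))$ with $\theta=(w,b)$, where $u$ is bounded and is $C^1$ in $w$ with bounded derivative. The inequality follows by changing variables in $b$.

## Appendix B. Mathematical Tools

**(T1) Measurable selection** (Kechris, 1995, 18.1 and 18.18). A Borel subset of a product of standard Borel spaces with nonempty sections has a universally measurable selector. If the sections are compact subsets of a Polish space, it has a Borel selector.

**(T2) Triods** (Moore, 1928; Nadler, 1992, Chapter 8). A simple triod is a set homeomorphic to the letter Y. Every family of pairwise disjoint simple triods in the plane is countable. A continuous image of a cube in the plane that contains no simple triod is a point, an arc or a simple closed curve.

**(T3) Hausdorff measure** (Mattila, 1995, Theorems 6.9 and 7.7). Let $\mu$ be a finite Borel measure on $\mathbb R^{m+1}$. If $\limsup_{\delta\to0}\delta^{-m}\mu(\bar B(x,\delta))\ge b>0$ for all $x\in E$, then $\mathcal H^m(E)\le C\mu(E)/b$. For every set $E$ and every $1$-Lipschitz map $\Pi:\mathbb R^{m+1}\to\mathbb R^m$,

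$$
\int^*\#(E\cap\Pi^{-1}(z))\,dz\le C\mathcal H^m(E).
$$

**(T4) Near-critical values** (Yomdin, 1983; Yomdin and Comte, 2004, Corollary 7.4). Let $P:\mathbb R^n\to\mathbb R^N$ be polynomial, and let $j=\min(n,N)$. Given $\Lambda_1\ge\dots\ge\Lambda_j\ge0$, consider the points of $I$ where the $i$-th largest singular value of $DP$ is at most $\Lambda_i$ for every $i$. Their image is covered by at most $C\big(1+\sum_{i=1}^j\Lambda_1\cdots\Lambda_i\big)$ unit balls. The constant depends only on $n$, $N$ and the degree of $P$.

**(T5) The Yomdin–Gromov lemma** (Gromov, 1987; Burguet, 2008). Let $j\ge1$. A compact semialgebraic subset of $[-1,1]^N$ of dimension at most $n$ is the union of the images of at most $C$ maps on $I$, each of $j$-norm at most $C$. The constant depends only on $n$, $N$, $j$ and the number and degrees of the defining polynomials. It does not depend on their coefficients.

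**(T6) Absolute continuity** (Natanson, 1955, Chapters VIII–IX; Ziemer, 1989, Theorems 2.1.4 and 2.3.2).

- The variation of a continuous function $F$ on an interval equals $\int\#F^{-1}(t)\,dt$ (Banach's indicatrix formula).
- A continuous function of bounded variation on a compact interval is absolutely continuous if it maps null sets to null sets (Banach–Zarecki).
- A continuous integrable function on an open set is in $W^{1,1}$ exactly when it is locally absolutely continuous on almost every coordinate line and its partial derivatives are integrable. Its classical and weak partial derivatives then agree almost everywhere.
- Smooth functions are dense in $W^{1,1}$ of any open set (Meyers–Serrin).
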